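\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{\textbf{Minimax Classification of High-dimensional Time Series in Spectral Domain: The Price of the Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classification of $p$-dimensional stationary Gaussian time series of length $T$ from $n$ labelled examples. The spectral density matrices (SDMs) of the two classes may be dense, but the difference of their inverses has at most $s$ nonzero entries. Classifiers for this model rest on the Whittle likelihood, and it has been open whether they approach the exact Gaussian Bayes rule in high dimensions. We determine the minimax excess risk over that rule. If the SDMs have smoothness $\beta>1/2$ and the difference has smoothness $\alpha\ge\beta$, it is of order
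\[
\frac{s\ln(ep^2/s)}{n}+\Big(\frac sn\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac1T\min\Big\{1,\Big(\frac p{nT}\Big)^{\frac{2\beta}{2\beta+1}}\Big\},
\]
truncated at one, in a range that includes all $n\le sT^2$ and all $p\ge nT$. The last term is the cost of forecasting the series beyond its endpoints, and sparsity does not reduce it. A polynomial-time classifier attains the rate. For classifiers based on the periodogram, the last term becomes $1/T$ in every dimension. Finally, for $\beta>1$, the plain Whittle rule with known SDMs has worst-case excess risk of order $\min\{1,\min(s,p)/T\}$.
\end{abstract}

\section{Introduction}\label{intro}

Let $\mathbf X=[X(1),\ldots,X(T)]$ be a record of $p$ channels, carrying a label $Y\in\{1,2\}$ with $\PP[Y=l]=\pi_l$. Given $Y=l$, the record is a stretch of a centered stationary Gaussian process with spectral density matrix (SDM) $S_l(\omega)$, and we write $f_l$ for its density. We observe $n$ independent copies of $(\mathbf X,Y)$ and must label a new record $\bz$. The Bayes classifier $\delta^*$ chooses class 1 when
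\[
\cL(\bz)=\ln\{\pi_1f_1(\bz)\}-\ln\{\pi_2f_2(\bz)\}>0 .
\]
A classifier $\delta$ is judged by its excess risk $\cE(\delta)=\PP[\delta(\mathbf X)\ne Y]-\PP[\delta^*(\mathbf X)\ne Y]$, computed with the training sample held fixed.

Motivated by brain connectivity, \citet{roy} proposed to let both SDMs be dense and to ask only that $D(\omega)=S_2(\omega)^{-1}-S_1(\omega)^{-1}$ be sparse. Their classifiers imitate the rule $\delta_W$ that chooses class 1 when the Whittle discriminant
\begin{equation}\label{whittle}
\cL_W(\bz)=\ln\frac{\pi_1}{\pi_2}+\sum_{k=1}^{T'}\Big[z_k^*D(\omega_k)z_k-\ln\det\{I+D(\omega_k)S_1(\omega_k)\}\Big]
\end{equation}
is positive. Here $\omega_k=k/T$, $T'=\lfloor T/2\rfloor-1$ and $z_k=T^{-1/2}\sum_tz(t)e^{-2\pi\ii t\omega_k}$. Their theory concerns the estimation of $D$ and the screening of frequencies. They leave the consistency of the classifier open, because it depends on the gap between the Gaussian and Whittle likelihoods in high dimensions. Behind this lies a larger question: does sparsity of $D$ allow any classifier to approach the Bayes risk, and how fast?

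We answer both questions. Sparsity controls the interior of the record but not its two ends. The exact discriminant applies $D$ to a record that has been extended by forecasts, and these forecasts depend on the dense SDMs. The dimension therefore enters the optimal rate polynomially, through a term that carries a factor $1/T$.

Spectral discriminant analysis in fixed dimension is developed by \citet{zt} and \citet{kst}. For one channel, \citet{sry} traced the gap between the two likelihoods to forecasts omitted from the Fourier transform. Our identity \eqref{exact} is a two-class, multivariate form of their idea. The bias of the Whittle likelihood is also treated by \citet{syk}. \citet{hell,hell2} estimate and make inference on $D(\omega)$ using the D-trace loss of \citet{yuan}, but do not study classification. For Gaussian vectors, \citet{jiang} and \citet{cz} study quadratic discriminant analysis with a sparse difference of precision matrices, and the latter obtain the minimax rate up to a factor $\ln^2n$. That theory does not apply here, since the precision matrices of the finite record need not differ sparsely. \citet{ren} classify sets of dependent observations, but in that case compare with an oracle that is not the Bayes rule. We know of no earlier minimax result for the present model.

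\vspace{0.3cm}
\noindent\textbf{Our contribution}:
\begin{itemize}
\item \textit{The minimax rate}: We find the optimal excess risk up to constants (Theorem \ref{main}). No irrepresentability, minimum edge strength or margin condition is needed.
\item \textit{A limit to what sparsity can do}: If $p\ge nT$, every classifier has worst-case excess risk at least $c/T$, however large $n$ is. This holds even when $D$ is known and has three nonzero entries.
\item \textit{An optimal classifier}: The rate is attained in polynomial time, by a rule built on a sparse estimate of $D(\omega)$.
\item \textit{The reach of the Whittle approximation}: We find the minimax rate among periodogram-based rules (Theorem \ref{period}) and the worst-case excess risk of $\delta_W$ (Theorem \ref{plain}).
\end{itemize}
Section \ref{method} constructs the classifiers and Section \ref{theory} states the results. Section \ref{examples} gives two examples that explain the lower bounds, and Section \ref{concl} lists limitations. The proofs are in Appendix \ref{app}.

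\section{Methodology}\label{method}

\textit{Notations and definitions:} Records are stacked into vectors in $\mathbb R^{pT}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\E_l$ for expectation under $f_l$. A \emph{symbol} is a continuous $p\times p$ matrix function $F(\omega)\sim\sum_{h\in\mathbb Z}F[h]e^{-2\pi\ii h\omega}$ with real coefficients. In particular $S_l[h]=\E_l[X(t+h)X(t)^\top]$. The degree of $F$ is the largest $|h|$ with $F[h]\ne0$, and $[F]_q$ is the part of $F$ with $|h|\le q$. We set
\begin{gather*}
\langle F,G\rangle=\int_0^1\tr(FG^*)\,d\omega,\qquad \|F\|_2^2=\langle F,F\rangle,\qquad\|F\|_\infty=\sup_\omega\|F(\omega)\|,\\
\|F\|_{(\alpha)}^2=\sum_h\max(1,|h|)^{2\alpha}\|F[h]\|_\F^2 .
\end{gather*}
Let $|F|_\beta$ be the least $K\ge\|F\|_\infty$ such that, for every integer $m\ge1$, some symbol $Q$ of degree less than $m$ has $\|F-Q\|_\infty\le Km^{-\beta}$.

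The sans-serif letter $\mathsf F$ denotes the operator on $\ell^2(\mathbb Z;\mathbb R^p)$ with blocks $F[t-u]$. The map $F\mapsto\mathsf F$ preserves products, and $\|\mathsf F\|=\|F\|_\infty$. Let $R$ be the restriction of a sequence to the times $1,\ldots,T$, so that $\Sigma_l=R\sS_lR^\top$ is the covariance matrix of class $l$. The block circulant matrix $C_T(F)$ has blocks $\sum_{j\in\mathbb Z}F[t-u+jT]$, and $\bz^\top C_T(F)\bz=\sum_{k=0}^{T-1}z_k^*F(\omega_k)z_k$.

We fix $\alpha\ge\beta>1/2$ and $M\ge4$, and put $\gamma=\min(2\alpha,2\beta+1)$. Positive constants $c,C,c_*,T_0,\ldots$, and those implied by $\asymp$, depend only on $(\alpha,\beta,M)$. The values of $c$ and $C$ may change from line to line.

\subsection{An exact spectral form of the Bayes discriminant}

Put $H_l=\sS_lR^\top\Sigma_l^{-1}$. The sequence $H_l\bz$ equals $\bz$ at times $1,\ldots,T$. At all other times it is the conditional mean of the class-$l$ process given $\bz$. Since $S_1DS_2=S_1-S_2$, we have
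\begin{equation}\label{exact}
A:=\Sigma_2^{-1}-\Sigma_1^{-1}=\Sigma_1^{-1}R\sS_1\sD\sS_2R^\top\Sigma_2^{-1}=H_1^\top\sD H_2 .
\end{equation}
Let $\nu_j$ be the eigenvalues of $A\Sigma_1$. Then $\tr(A\Sigma_2)=\sum_j\nu_j/(1+\nu_j)$ and $\det\Sigma_1/\det\Sigma_2=\prod_j(1+\nu_j)$. Hence
\begin{equation}\label{centered}
\cL(\bz)=\tfrac12\bz^\top A\bz-\tfrac14\tr\{A(\Sigma_1+\Sigma_2)\}+\ln\frac{\pi_1}{\pi_2}+\kappa,\qquad\kappa=\sum_jg(\nu_j),
\end{equation}
where $g(\nu)=\frac14\{\nu+\nu/(1+\nu)\}-\frac12\ln(1+\nu)$. Our assumptions will give $M^{-2}\le1+\nu_j\le M^2$. We may therefore use the formula
\[
g(\nu)=\frac14\int_0^\nu\frac{u^2}{\max(1+u,M^{-2})^2}\,du,
\]
which agrees with the previous one on this range and is defined for all real $\nu$.

\subsection{Estimation of the difference $D(\omega)$}\label{estD}

The tuning depends on a target accuracy $\psi\ge T^{-\gamma}$. Define
\[
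q=\Big\lfloor\frac{\psi^{-1/(2\alpha)}}{16}\Big\rfloor,\quad m=\Big\lfloor\frac{\psi^{-1/\gamma}}4\Big\rfloor,\quad\ell=\Big\lfloor\frac{(T\psi)^{-1/(2\beta)}}4\Big\rfloor,\quad\bar s=s+\lceil(32M^4)^2s\rceil .
\]
Then $4q\le m\le T/4$ and $\ell\le T/4$. Split the training sample into two halves. For a bandwidth $b\le T/4$, let $\hat S_l^{(b)}[h]$ be $\min\{1,(2-|h|/b)_+\}$ times the average of all available products $X(t+h)X(t)^\top$ in the class-$l$ records of the first half. This is a flat-top lag-window estimator \citep{pr}, of degree less than $2b$.

Write $\hat S_l=\hat S_l^{(m)}$. We apply iterative hard thresholding \citep{jain} to the D-trace loss, integrated over frequency. Starting from $U^0=0$, set
\begin{equation}\label{iht}
U^{i+1}=\mathcal T\Big(U^i-\frac1{4M^2}\big[\hat S_1U^i\hat S_2-\hat S_1+\hat S_2\big]_q\Big).
\end{equation}
The map $\mathcal T$ keeps the $\min(\bar s,p^2)$ matrix entries of largest $L^2[0,1]$ norm and sets the rest to zero. We stop after $\lceil16M^4\ln(1/\psi)\rceil$ steps, and $\hat D$ is the Hermitian part of the last iterate.

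\subsection{Classification methods}

The first classifier uses only the periodogram of $\bz$. It takes $\hat A_1=C_T(\hat D)$ and $\hat\kappa_1=0$.

The second classifier extends $\bz$ by estimated forecasts. Put
\[
\check S_l=\hat S_l^{(\ell)},\qquad\check\Sigma_l=R\check\sS_lR^\top,\qquad\hat H_l=\check\sS_lR^\top\check\Sigma_l^{-1}.
\]
Let $\hat A_2$ be the symmetric part of $\hat H_1^\top\hat\sD\hat H_2$. Let $\hat\kappa_2$ be the sum of $g$ over the eigenvalues of $\hat A_2\check\Sigma_1$, truncated to $[-1,1]$.

Let $n_l$ and $\bar\Sigma_l$ be the size and the sample second-moment matrix of class $l$ in the second half. For $j=1,2$, the classifier $\delta_j$ chooses class 1 when
\[
\hat\cL_j(\bz)=\tfrac12\bz^\top\hat A_j\bz-\tfrac14\tr\{\hat A_j(\bar\Sigma_1+\bar\Sigma_2)\}+\ln\frac{n_1}{n_2}+\hat\kappa_j>0 .
\]
It returns class 1 by default if a step is undefined or, for $j=2$, if some $\check\Sigma_l$ is not positive definite. Each $\hat H_l$ has at most $2pT$ nonzero rows, so both rules take time polynomial in $(n,p,T)$.

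\section{Theoretical properties}\label{theory}

Define the separation $\Delta=\sqrt T\,\|D\|_2$. Let $\mathcal P$ be the set of models that satisfy the following assumptions.
\begin{enumerate}
\item[A1.] $\pi_l\ge1/M$ and $S_l(\omega)\succeq M^{-1}I$ for all $\omega$ and $l=1,2$.
\item[A2.] $|S_l|_\beta\le M$ for $l=1,2$.
\item[A3.] At most $s$ entries of $D$ are not identically zero, $\|D\|_{(\alpha)}\le M\|D\|_2$, and $\Delta\ge1/M$.
\end{enumerate}
By Jackson's theorem, A2 follows from a bound on the $\beta$-H\"older norm of $S_l$ in operator norm. It imposes no sparsity. Under A3 each edge has its own unknown frequency profile, which may vanish on whole bands. The Kullback--Leibler divergence between the classes is of order $\Delta^2$. We place no upper bound on $\Delta$, so both close and well-separated classes are covered.

Throughout, $p\ge6$, $3\le s\le p^2$, $n\ge1$ and $T\ge T_0$ for a sufficiently large constant $T_0$. Define
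\[
\psi_D=\frac{s\ln(ep^2/s)}n+\Big(\frac sn\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad\psi_B=\frac1T\min\Big\{1,\Big(\frac p{nT}\Big)^{\frac{2\beta}{2\beta+1}}\Big\}.
\]

\subsection{Minimax excess risk}

Let $\cR=\inf_\delta\sup_{\mathcal P}\E[\cE(\delta)]$, where $\delta$ ranges over all classifiers built from the training sample.

\begin{theorem}\label{main}
If $\psi_D+\psi_B\ge T^{-\gamma}$, then
\[
\cR\asymp\min\{1,\ \psi_D+\psi_B\}.
\]
With $\psi=\psi_D+\psi_B$ and a small constant $c_*$, the rate is attained by $\delta_2$ if $T\psi\le c_*$, and by $\delta_1$ otherwise.
\end{theorem}

The condition says that lags beyond $T$, which no record reveals, contribute no more than the stated rate. It holds in each of these cases:
\[
n\le sT^{2\beta+1};\qquad p\ge nT;\qquad\alpha\ge\beta+\tfrac12\ \text{ and }\ n\le pT^{2\beta}.
\]
The two terms of $\psi_D$ pay for finding the edges and estimating their frequency profiles, as in sparse additive regression \citep{rwy}. The boundary term $\psi_B$ does not involve $s$. In particular, if $T$ is fixed and $p\ge nT$, no classifier is uniformly consistent, even when $s=3$ and $\ln p=o(n)$.

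\subsection{Accuracy of the Whittle approximation}

Call a classifier \emph{periodogram-based} if it depends on the new record only through the matrices $z_kz_k^*$, $0\le k<T$. It may use the training sample in any way. Let $\cR_{\rm per}$ be the minimax excess risk among such classifiers.

\begin{theorem}\label{period}
We have $\cR_{\rm per}\asymp\min\{1,\ \psi_D+1/T\}$. The rate is attained by $\delta_1$ with $\psi=\psi_D+1/T$.
\end{theorem}

Thus $\delta_1$ is consistent whenever $T\to\infty$ and $s\ln(ep^2/s)=o(n)$, with no relation required between $p$ and $T$. It is rate-optimal among all classifiers when $p\ge nT$ or $\psi_D\ge1/T$. When $p=o(nT)$ and $\psi_D=o(1/T)$, Theorem \ref{main} gives a strictly faster rate throughout its range.

For instance, take $\beta=1$, $\alpha=3/2$, $s=3$, $n=T^4$ and $p=T^r$ with $r>0$ fixed. Then $\cR_{\rm per}\asymp T^{-1}$, whereas
\[
\cR\asymp T^{-3}\ \ (r\le2),\qquad\cR\asymp T^{-(13-2r)/3}\ \ (2\le r\le5),\qquad\cR\asymp T^{-1}\ \ (r\ge5).
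\]

The last result shows why $\delta_1$ does not use the log-determinant in \eqref{whittle}.

\begin{theorem}\label{plain}
Let $\beta>1$ and $\rho=\min(s,p)$. The rule $\delta_W$, computed with the true parameters, satisfies
\[
\sup_{\mathcal P}\cE(\delta_W)\asymp\min\{1,\rho/T\}.
\]
If $\rho/T\to\infty$, there are models in $\mathcal P$ for which the Bayes error tends to $0$ and the error of $\delta_W$ tends to $1/2$.
\end{theorem}

\section{Examples}\label{examples}

In both examples the priors are equal and $a=T^{-1/2}$.

\vspace{0.2cm}
\noindent\textbf{Example 1} (a forecast inside the Bayes rule). Write $X=(X_1,X_2,W)$, where $W$ has $p-2$ channels. Let $\xi_1,\xi_2,W$ be independent standard Gaussian white noises. For $\vartheta=(\vartheta_1,\ldots,\vartheta_\ell)$ with $\ell\le T$, set
\[
X_1(t)=\xi_1(t)+\sum_{h=1}^\ell\vartheta_h^\top W(t-h),\qquad X_2(t)=\xi_2(t)+\mathbb I[Y=2]\,aX_1(t+1).
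\]
If $\Psi_l$ is the transfer function from $X$ to $(\xi_1,\xi_2,W)$, then $S_l^{-1}=\Psi_l^*\Psi_l$. Only the second row of $\Psi_l$ depends on $l$. The nonzero entries of $D$ are therefore $D_{11}=a^2$ and $D_{21}=\overline{D_{12}}=-ae^{2\pi\ii\omega}$, whatever $\vartheta$ is.

The law of $(X_1,W)$ is the same in both classes. In class 2, given their observed values, $X_2(T)$ is $N(au,1+a^2)$. Here $u=\sum_h\vartheta_h^\top W(T+1-h)$ is the forecast of $X_1(T+1)$. Hence
\begin{equation}\label{ex1}
\ln\frac{f_2}{f_1}=\sum_{t=1}^{T-1}\phi_t+\chi_u(X_2(T)),
\end{equation}
where
\[
\phi_t=aX_2(t)X_1(t+1)-\frac{a^2}2X_1(t+1)^2,\qquad\chi_u(y)=\frac{y^2}2-\frac{(y-au)^2}{2(1+a^2)}-\frac{\ln(1+a^2)}2 .
\]
The Bayes rule depends on the dense vector $\vartheta$ through $u$. Lemma \ref{lowB} shows that uncertainty of size $\epsilon$ about $u$ forces excess risk of order $\epsilon^2/T$.

\vspace{0.2cm}
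\noindent\textbf{Example 2} (leakage that accumulates over channels). Let $S_1$ and $D$ be diagonal, and $\rho=\min(s,p)$. In channel 1 take $S_1=1$ and $D=a$. In channels $2,\ldots,\rho$ take
\[
S_1=1+\tfrac12\cos2\pi\omega,\qquad D=2\tau\cos2\pi\omega,\qquad\tau=\epsilon/\sqrt{2(\rho-1)T}.
\]
Elsewhere take $S_1=1$ and $D=0$. Then $\Delta^2=1+\epsilon^2$. The periodogram biases of the $\rho-1$ channels add up, and shift $\cL_W$ by an amount of order $\epsilon\sqrt{\rho/T}$.

\section{Concluding remarks}\label{concl}

The gap between the Gaussian and Whittle discriminants has two parts. One is a shift of the intercept. It can ruin the classifier, but empirical centering removes it. The other is a random boundary term that costs $1/T$. Forecasting improves the order of that cost when $p=o(nT)$, and no method does so when $p\ge nT$.

The theory assumes Gaussian series with well-conditioned SDMs, and the tuning uses $(s,\alpha,\beta,M)$. We have not optimized constants or run numerical experiments. The rate remains undetermined when $\psi_D+\psi_B<T^{-\gamma}$, and for $\beta\le1/2$ or $\alpha<\beta$.

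\appendix
\section{Appendix}\label{app}
\subsection{Notations and standard facts}

For $j\ge1$, let $\Pi_j$ be the projection on the times at distance at least $j$ from $\{1,\ldots,T\}$. If $\Pi$ projects on $N$ times, then $\|\mathsf F\Pi\|_\F=\sqrt N\|F\|_2$. For a discriminant $G$, put $\mu(G)=(\E_1G+\E_2G)/2$, and let $\cE(G)$ be the excess risk of choosing class 1 when $G>0$. By \eqref{centered}, $\mu(\cL)=\ln(\pi_1/\pi_2)+\kappa$. Since $\alpha>1/2$, A3 gives
\begin{equation}\label{sums}
\sum_h\|D[h]\|_\F\le C\|D\|_2,\qquad\sum_h|h|\,\|D[h]\|_\F^2\le C\|D\|_2^2 .
\end{equation}
We use the following known results.
\begin{enumerate}
\item[F1.] If $x\sim N(0,\Sigma)$, then $|x^\top Kx-\tr(K\Sigma)|\le C\|\Sigma\|(\|K\|_\F\sqrt y+\|K\|y)$ with probability at least $1-2e^{-y}$ \citep{rv}. By Gaussian hypercontractivity, a quadratic polynomial $V$ in $x$ has $\E V^4\le81(\E V^2)^2$.
\item[F2.] Consider centered normal laws whose covariances $\Sigma,\Sigma'$ have eigenvalues in $[1/M,M]$. Their Kullback--Leibler divergences, and the variances of their log-likelihood ratio, are of order $\|\Sigma-\Sigma'\|_\F^2\asymp\|\Sigma^{-1}-\Sigma'^{-1}\|_\F^2$.
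\item[F3.] The Fej\'er mean $\sigma_N$, which multiplies $F[h]$ by $(1-|h|/N)_+$, does not increase $\|\cdot\|_\infty$. By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $N$ is at most twice its maximum over an equispaced grid of $7N$ points.
\item[F4.] For symmetric $N$ and invertible $K$, each ordered eigenvalue of $K^\top NK$ is that of $N$ times a number between the extreme eigenvalues of $KK^\top$ (Ostrowski). A symmetric perturbation moves each ordered eigenvalue by at most its operator norm (Weyl). See \citet{hj}.
\item[F5.] If $N\ge4w$, there is a set $\Theta\subset\{0,1\}^N$ of vectors with $w$ ones, pairwise Hamming distances greater than $w/2$, and $\ln|\Theta|\ge0.2\,w\ln(N/w)$. If laws indexed by $\Theta$ have pairwise Kullback--Leibler divergences at most $\frac12\ln|\Theta|$, every estimator of the index errs with probability at least $1/7$ under one of them \citep[Lemma 4.10 and Corollary 2.18]{massart}.
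\end{enumerate}

\subsection{Proofs and Mathematical Details}

Lemmas \ref{struct}--\ref{upper} assume A1--A3 and give the upper bounds. Lemmas \ref{two}--\ref{lowB} give the lower bounds.

\begin{lemma}\label{struct}
\begin{enumerate}
\item[(a)] $\|\sD\Pi_jH_l\|_\F+\|\Pi_1\sD H_l\|_\F\le C\|D\|_2$ for all $j\ge1$ and $l=1,2$.
\item[(b)] $\|A-R\sD R^\top\|_\F+\|A\|\le C\Delta/\sqrt T$, $\ \Delta/2\le\|A\|_\F\le2\Delta$, and $|\kappa|\le C\Delta^3/\sqrt T$.
\item[(c)] $\|C_T(F)-R\mathsf FR^\top\|_\F\le C\|F\|_{(\alpha)}$ whenever $\|F\|_{(\alpha)}<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $Q$ has degree less than $j$, then $\Pi_j\mathsf QR^\top=0$. So A1 and A2 give $\|\Pi_jH_l\|\le M^2j^{-\beta}$. Split the exterior times into dyadic shells. Since $\beta>1/2$,
\[
\|\sD\Pi_jH_l\|_\F\le\sum_{i\ge0}\|\sD(\Pi_{2^ij}-\Pi_{2^{i+1}j})\|_\F\,\|\Pi_{2^ij}H_l\|\le C\|D\|_2\sum_{i\ge0}(2^ij)^{\frac12-\beta}\le C\|D\|_2 .
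\]
Also $\|\Pi_1\sD R^\top\|_\F^2=\sum_h\min(|h|,T)\|D[h]\|_\F^2\le C\|D\|_2^2$. The second bound follows because $H_l=R^\top+\Pi_1H_l$.

(b) By \eqref{exact}, $A-R\sD R^\top=H_1^\top\Pi_1\sD H_2+R\sD\Pi_1H_2$. Apply (a) and $\|H_l\|\le M^2$. Next, $\|A\|\le M^4\|D\|_\infty\le C\|D\|_2$. Since $\|R\sD R^\top\|_\F^2=\Delta^2-\|\Pi_1\sD R^\top\|_\F^2$, the bounds on $\|A\|_\F$ hold for $T\ge T_0$. Finally, $|g(\nu)|\le C|\nu|^3$ and $\sum_j|\nu_j|^3\le C\|A\|\|A\|_\F^2$.

(c) Write $F=F_0+F_1$, where $F_0$ contains the lags $|h|<T/2$. For $F_0$, the difference of the two matrices consists of $|h|$ copies of each $F_0[h]$, in disjoint positions. Its squared norm is at most $\|F\|_{(\alpha)}^2$. For $F_1$, each of the two matrices has squared norm at most $CT^{1-2\alpha}\|F\|_{(\alpha)}^2$. For the circulant, this uses the Cauchy--Schwarz inequality in each residue class modulo $T$, over which the sum of $|h|^{-2\alpha}$ for $|h|\ge T/2$ is at most $CT^{-2\alpha}$.
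\end{proof}

\begin{lemma}\label{perturb}
If $\|\check S_l-S_l\|_\infty\le\eta\le1/(2M)$ for $l=1,2$, then
\[
\|\hat A_2-A\|_\F\le C\sqrt T\,\|\hat D-D\|_2+C\eta(1+\eta\sqrt\ell)\|D\|_2 .
\]
\end{lemma}
\begin{proof}
Put $\Xi_l=\hat H_l-H_l$. Then $\|\Xi_l\|\le C\eta$. Moreover $\Xi_l=\Pi_1\Xi_l$, because $R\hat H_l=RH_l=I$, and $\Pi_{2\ell}\hat H_l=0$. We have
\[
\hat H_1^\top\hat\sD\hat H_2-A=\hat H_1^\top(\hat\sD-\sD)\hat H_2+\Xi_1^\top\Pi_1\sD H_2+(\Pi_1\sD H_1)^\top\Xi_2+\Xi_1^\top\sD\Xi_2 .
\]
The range of $\hat H_2$ is supported on at most $2T$ times, so the first term has norm at most $C\sqrt T\|\hat D-D\|_2$. By Lemma \ref{struct}(a), the next two have norm at most $C\eta\|D\|_2$. For the last one,
\[
\|\sD\Xi_2\|_\F\le\|\sD(\Pi_1-\Pi_{2\ell})\|_\F\|\Xi_2\|+\|\sD\Pi_{2\ell}H_2\|_\F\le C(\eta\sqrt\ell+1)\|D\|_2 .
\]
Taking the symmetric part does not increase the error.
\end{proof}

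The next lemma converts errors in the discriminant into excess risk, without a logarithmic loss and uniformly in $\Delta$.

\begin{lemma}\label{risk}
There is $c_0>0$ with the following property. Let $G(x)=\frac12x^\top A'x+\mathrm{const}$, where $A'$ is symmetric and $\|A'-A\|_\F\le c_0\Delta$. Then $\E_1G-\E_2G\ge c\Delta^2$. If moreover
\begin{equation}\label{means}
\min\{\E_1G,-\E_2G\}\ge\Delta^2/K-K
\end{equation}
for some $K\ge1$, then, with constants that also depend on $K$,
\[
\cE(G)\le Ce^{-c\Delta}\big\{\|A'-A\|_\F^2+(\mu(G)-\mu(\cL))^2\big\}.
\]
In particular, this bound holds whenever $|\mu(G)|\le C\Delta$.
\end{lemma}
\begin{proof}
For small $c_0$,
\[
2(\E_1G-\E_2G)=\tr(A'\Sigma_1A\Sigma_2)\ge M^{-2}\|A\|_\F^2-M^2\|A\|_\F\|A'-A\|_\F\ge c\Delta^2 .
\]
This also shows that $|\mu(G)|\le C\Delta$ implies \eqref{means}. By F2, $\cL$ satisfies \eqref{means} after enlarging $K$. So does $G_t=\cL+tU$ for $0\le t\le1$, where $U=G-\cL$.

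We have $|\pi_1f_1-\pi_2f_2|=(\pi_1f_1+\pi_2f_2)\tanh(|\cL|/2)$, and $|\cL|\le|U|$ wherever the two rules disagree. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Approximating $\mathbb I[y>0]$ by its distribution function gives
\begin{equation}\label{smooth}
\cE(G)\le\sum_l\E_l\big[U(\mathbb I[G>0]-\mathbb I[\cL>0])\big]=\lim_{\sigma\to0}\sum_l\int_0^1\E_l[U^2\varphi_\sigma(G_t)]\,dt .
\end{equation}
Fix $l$ and $t$. In suitable standard normal coordinates $y$,
\[
G_t=\E_lG_t+\tfrac12\sum_j\lambda_j(y_j^2-1),\qquad U=u_0+\tfrac12(y^\top Vy-\tr V).
\]
Here $\|V\|_\F\le M\|A'-A\|_\F$ and $|u_0|\le|\mu(G)-\mu(\cL)|+C\Delta\|A'-A\|_\F$. By Lemma \ref{struct}(b), $\Lambda=(\sum_j\lambda_j^2)^{1/2}\asymp\Delta$, and $\max_j|\lambda_j|\le\Lambda/4$ if $c_0$ is small and $T_0$ is large.

Put $\zeta=(-1)^l/\Lambda$ and $z=\zeta+\ii v$. Fourier inversion along this line gives
\[
\varphi_\sigma(x)=\frac1{2\pi}\int_{\mathbb R}e^{zx+\sigma^2z^2/2}\,dv .
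\]
With $\Gamma=\mathrm{diag}\{(1-z\lambda_j)^{-1}\}$, Gaussian integration gives
\[
\E_l[U^2e^{zG_t}]=\E_l[e^{zG_t}]\Big\{\big(u_0+\tfrac12\tr\{V(\Gamma-I)\}\big)^2+\tfrac12\tr(V\Gamma V\Gamma)\Big\}.
\]
Since $\|\Gamma\|\le4/3$ and $\|\Gamma-I\|_\F\le\frac43|z|\Lambda$, the expression in the large braces has modulus at most $C(u_0^2+\|V\|_\F^2)(1+v^2\Lambda^2)$. Furthermore,
\[
|\E_le^{zG_t}|\le\E_l[e^{\zeta G_t}]\prod_j(1+v^2\lambda_j^2/2)^{-1/4}\le e^{1+\zeta\E_lG_t}\,(1+v^2\Lambda^2/32)^{-4}.
\]
The last step uses $-\frac12\{x+\ln(1-x)\}\le x^2$ for $|x|\le1/4$, and $\ln(1+\theta x)\ge16\theta\ln(1+x/16)$ for $x\ge0$ and $0\le\theta\le1/16$. By \eqref{means}, $\zeta\E_lG_t\le C-c\Delta$. Integrating over $v$ yields, for $\sigma\le1$,
\[
\E_l[U^2\varphi_\sigma(G_t)]\le Ce^{-c\Delta}(u_0^2+\|V\|_\F^2).
\]
Insert this in \eqref{smooth}, and absorb the factor $\Delta^2$ into the exponential.
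\end{proof}

In the next two lemmas we condition on the training labels, and assume that each half has at least $n/(5M)$ records of each class. This fails with probability at most $Ce^{-cn}$. Observe that $\E\hat S_l^{(b)}=(2\sigma_{2b}-\sigma_b)S_l$. This operator has norm at most 3 and leaves the lags $|h|\le b$ unchanged. Hence A2 gives
\begin{equation}\label{bias}
\|\E\hat S_l^{(b)}-S_l\|_\infty\le4Mb^{-\beta}.
\end{equation}

\begin{lemma}\label{conc}
Let $1\le b\le T/4$, $Z=\hat S_l^{(b)}-\E\hat S_l^{(b)}$ and $0<x\le nT/b$. For a fixed symbol $F$ and a fixed set $J$ of channels,
\begin{enumerate}
\item[(a)] $\PP\big[|\langle F,Z\rangle|>C\|F\|_2\sqrt{x/(nT)}\big]\le2e^{-x}$,
\item[(b)] $\PP\big[\|Z_{JJ}\|_\infty>C\sqrt{bx/(nT)}\big]\le Cb\,81^{|J|}e^{-x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $\langle F,Z\rangle$ is a centered average of independent Gaussian quadratic forms with a common matrix $K$. The $(t,u)$ block of $K$ is $F[t-u]$ times a number in $[0,2/T]$, and it vanishes if $|t-u|\ge2b$. Thus $\|K\|_\F\le2\|F\|_2/\sqrt T$ and $\|K\|\le4\sqrt b\|F\|_2/T$. Applying F1 to the stacked sample gives (a).

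For a unit vector $v\in\mathbb C^J$ and a frequency $\omega$, the real number $v^*Z_{JJ}(\omega)v$ equals $\langle F,Z\rangle$ for a symbol with $\|F\|_2\le2\sqrt b$. Part (b) follows by a union bound over the grid in F3 and a $1/4$-net of the unit sphere with at most $81^{|J|}$ points.
\end{proof}

\begin{lemma}\label{est}
If $\max(\psi_D,T^{-\gamma})\le\psi\le c_*$, then $\|\hat D-D\|_2\le C\sqrt\psi\,\|D\|_2$ with probability at least $1-C/n$.
\end{lemma}
\begin{proof}
The assumption on $\psi$ gives $s\ln(ep^2/s)\le n\psi$, $sq\le n\psi$, $m\le n$ and $n\psi\ge n^{1/(2\alpha+1)}$. In particular, $\ln m\le Cn\psi$ and $e^{-n\psi}\le C/n$. We use Lemma \ref{conc} with $b=m$ and $x=C_1n\psi$, where $C_1$ is large. This is allowed if $c_*$ is small.

\textit{Step 1: curvature.} There are at most $e^{Cn\psi}$ sets of at most $6\bar s$ channels. To see this, use the bound $(p+1)^{6\bar s}$ if $s\le p$, and $2^p$ otherwise. By \eqref{bias} and Lemma \ref{conc}(b), with probability at least $1-C/n$, every such set $J$ satisfies
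\begin{equation}\label{re}
\|(\hat S_l-S_l)_{JJ}\|_\infty\le C(m^{-\beta}+\sqrt\psi)\le1/(2M),\qquad l=1,2.
\end{equation}
Consider the self-adjoint map $U\mapsto[\hat S_1U\hat S_2]_q$ on symbols of degree at most $q$. On the event \eqref{re}, its compression to any set $K$ of at most $3\bar s$ matrix entries has eigenvalues in $[1/(4M^2),4M^2]$.

\textit{Step 2: contraction.} Put $D^\circ=[D]_q$ and $\xi=[\hat S_1D^\circ\hat S_2-\hat S_1+\hat S_2]_q$. Let $V$ be the argument of $\mathcal T$ in \eqref{iht}, $K'$ the set of entries kept, and $K_0$ the support of $D$. Then
\[
U^{i+1}-D^\circ=(V-D^\circ)_{K'\cup K_0}-V_{K_0\setminus K'},\qquad\|V_{K_0\setminus K'}\|_2^2\le\frac s{\bar s-s}\|(V-D^\circ)_{K'\setminus K_0}\|_2^2 .
\]
The inequality holds because no discarded entry is larger than a kept one. Take $K$ to be the union of $K'$, $K_0$ and the support of $U^i$. Step 1 gives
\[
\|U^{i+1}-D^\circ\|_2\le\Big(1+\frac1{32M^4}\Big)\Big\{\Big(1-\frac1{16M^4}\Big)\|U^i-D^\circ\|_2+\|\xi_K\|_2\Big\}.
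\]
Iterating,
\[
\|\hat D-D^\circ\|_2\le\sqrt\psi\|D\|_2+C\max\{\|\xi_K\|_2:K\supset K_0,\ |K|\le3\bar s\}.
\]
Since $\|D-D^\circ\|_2\le Mq^{-\alpha}\|D\|_2\le C\sqrt\psi\|D\|_2$, it remains to bound $\xi_K$.

\textit{Step 3: bias.} Put $\bar S_l=\E\hat S_l$ and $N_l=S_l-\bar S_l$. The two estimates are independent, and $[\bar S_1-\bar S_2]_q=[S_1DS_2]_q$. Thus
\[
\E\xi=[S_1(D^\circ-D)S_2]_q-[N_1D^\circ S_2]_q-[\bar S_1D^\circ N_2]_q .
\]
Choose $Q_l$ of degree at most $m/2$ with $\|S_l-Q_l\|_\infty\le Cm^{-\beta}$. The symbol $N_l$ has only lags $|h|>m$, and $4q\le m$. Hence $[N_1D^\circ Q_2]_q=[Q_1D^\circ N_2]_q=0$. In the last two terms of $\E\xi$ we may therefore replace $S_2$ by $S_2-Q_2$ and $\bar S_1$ by $\bar S_1-Q_1$. Since $4\beta>\gamma$,
\[
\|\E\xi\|_2\le C(q^{-\alpha}+m^{-2\beta})\|D\|_2\le C\sqrt\psi\|D\|_2 .
\]

\textit{Step 4: noise.} Let $U$ have degree at most $q$, support in $K$ and $\|U\|_2=1$. With $Z_l=\hat S_l-\bar S_l$,
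\[
\langle U,\xi-\E\xi\rangle=\langle U\hat S_2D^\circ-U,Z_1\rangle+\langle D^\circ\bar S_1U+U,Z_2\rangle .
\]
The product $U\hat S_2D^\circ$ involves $\hat S_2$ on at most $6\bar s$ channels. When \eqref{re} holds for $l=2$, the symbols paired with $Z_1$ and $Z_2$ thus have norm at most $C(1+\|D\|_2)$, by \eqref{sums}. Apply Lemma \ref{conc}(a) to each term, conditioning on class 2 for the first. Take a union bound over the sets $K$ and over $1/2$-nets of the corresponding unit spheres. These have at most $\exp\{Cs\ln(ep^2/s)+Csq\}\le e^{Cn\psi}$ points in total. With probability at least $1-C/n$,
\[
\max_K\|(\xi-\E\xi)_K\|_2\le C(1+\|D\|_2)\sqrt{\psi/T}\le C\sqrt\psi\|D\|_2 ,
\]
where the last step uses $\Delta\ge1/M$.
\end{proof}

\begin{lemma}\label{upper}
Let $\psi\ge\max(\psi_D,T^{-\gamma})$. Then $\E[\cE(\delta_1)]\le C(\psi+1/T)$. If also $\psi\ge\psi_B$ and $T\psi\le c_*$, then $\E[\cE(\delta_2)]\le C\psi$.
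\end{lemma}
\begin{proof}
We may assume $\psi\le c_*$ and discard events of probability at most $C\psi$. Since $\psi\ge1/n$, we work on the event of Lemma \ref{est}. Put $\psi_1=\psi+1/T$ and $\psi_2=\psi$. We claim that
\begin{equation}\label{claim}
\|\hat A_j-A\|_\F\le C\Delta\sqrt{\psi_j},\qquad|\hat\kappa_j-\kappa|\le C\Delta^{3\gamma}\sqrt{\psi_j}.
\end{equation}
For $j=1$, pass from $C_T(\hat D)$ to $C_T(D^\circ)$, $R\sD^\circ R^\top$, $R\sD R^\top$ and $A$ in turn. The first step costs $\sqrt T\|\hat D-D^\circ\|_2$, and the third at most $\sqrt T\|D^\circ-D\|_2$. Lemma \ref{struct} bounds the other two steps and $\kappa$.

For $j=2$, the definition of $\ell$ gives $\ell^{2\beta+1}p\le nT$ and $\ell^{2\beta+1}\le1/\psi\le n$. Also $\ell$ is large when $c_*$ is small. Apply \eqref{bias} and Lemma \ref{conc}(b) to all $p$ channels, with $b=\ell$ and $x=C(p+T)$. Outside an event of probability $Ce^{-T}\le CT^{-\gamma}\le C\psi$,
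\[
\|\check S_l-S_l\|_\infty\le\eta:=C\ell^{-\beta}\le C\sqrt{T\psi}.
\]
Since $\eta\sqrt\ell\le C$, Lemma \ref{perturb} gives the first part of \eqref{claim}.

Let $\nu_i$, $\nu_i'$ and $\hat\nu_i$ be the ordered eigenvalues of $A\Sigma_1$, $A\check\Sigma_1$ and $\hat A_2\check\Sigma_1$. By F4, $|\nu_i'-\nu_i|\le M\eta|\nu_i|$ and $|\hat\nu_i-\nu_i'|\le C\Delta\sqrt\psi$. As $|g'(\nu)|\le C\nu^2$,
\[
\Big|\sum_ig(\hat\nu_i)-\kappa\Big|\le C\eta\sum_i|\nu_i|^3+C\Delta\sqrt\psi\sum_i(\hat\nu_i^2+\nu_i'^2)\le C\Delta^3\sqrt\psi .
\]
Truncation to $[-1,1]$ adds at most $|\kappa|\,\mathbb I[|\kappa|>1]\le|\kappa|^\gamma\le C\Delta^{3\gamma}T^{-\gamma/2}$. This proves \eqref{claim}.

Finally, $\mu(\hat\cL_j)=\ln(n_1/n_2)+\hat\kappa_j+e_j$, where $e_j=\frac14\sum_l\tr\{\hat A_j(\Sigma_l-\bar\Sigma_l)\}$. Given the labels and the first half, $e_j$ has mean zero and variance at most $C\Delta^2/n$. So $|e_j|\le\Delta$ except with probability $C/n$. On the retained label event, $\ln(n_1/n_2)$ is bounded and estimates $\ln(\pi_1/\pi_2)$ with mean squared error at most $C/n$. Thus $|\mu(\hat\cL_j)|\le C\Delta$, and Lemma \ref{risk} gives
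\[
\E[\cE(\delta_j)]\le Ce^{-c\Delta}\Delta^{6\gamma}\psi_j+C\psi\le C\psi_j .\qedhere
\]
\end{proof}

From now on, the models that we construct have equal priors, and $a=T^{-1/2}$.

\begin{lemma}\label{two}
Let $\ln(f_2/f_1)=Z+U$. Suppose that, under $f_1$, the variable $Z$ is independent of $(U,U')$ and has density at least $c_1$ on $[-2,2]$. Put
\[
\mathcal I=\E_1\big[\min\{1,(U-U')^2\}\,\mathbb I[|U|\le1]\big].
\]
\begin{enumerate}
\item[(a)] The rule that chooses class 1 when $Z+U'<0$ has excess risk at least $c_1\mathcal I/64$.
\item[(b)] If $Z+U'=\ln(f_2'/f_1)$ for a density $f_2'$, then the excess risks of any rule in the problems $(f_1,f_2)$ and $(f_1,f_2')$ sum to at least $c_1\mathcal I/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
Where $Z+U$ and $Z+U'$ have opposite signs, the rule disagrees with the Bayes rule in (a), and with one of the two Bayes rules in (b). The cost, relative to $f_1$, is at least $\frac12\min\{|e^{Z+U}-1|,|e^{Z+U'}-1|\}$. Fix $(U,U')$ with $|U|\le1$, and put $r=\min(1,|U-U'|)$. Restrict $Z$ to the points at distance between $r/4$ and $r/2$ from $-U$, on the side of $-U'$. There the signs are opposite and the cost is at least $r/16$. This interval has probability at least $c_1r/4$.
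\end{proof}

\begin{lemma}\label{member}
We have $|FG|_\beta\le C|F|_\beta|G|_\beta$ and $|F|_\beta\le\max(1,\deg F)^\beta\|F\|_\infty$. There is $c>0$ such that, for Hermitian symbols with $|S_1-I|_\beta\le1/2$ and $|D|_\beta\le c$, the pair $S_1$ and $S_2=(S_1^{-1}+D)^{-1}$ satisfies A1, A2 and $|S_2-S_1|_\beta\le C|D|_\beta$.
\end{lemma}
\begin{proof}
For the product, multiply approximants of degree less than $\lceil m/2\rceil$. For the second bound, approximate $F$ by $0$ or by itself. For the last claim, use the series $S_2=S_1\sum_{j\ge0}(-DS_1)^j$. It gives $|S_2-S_1|_\beta\le C|D|_\beta\le1/4$, which suffices because $M\ge4$.
\end{proof}

\begin{lemma}\label{lowD}
We have $\cR\ge c\min\{1,s\ln(ep^2/s)/n\}$. Also $\cR\ge c\min\{sq/n,q^{-2\alpha}\}$ for every integer $1\le q\le T/8$.
\end{lemma}
\begin{proof}
Put $s'=\lceil s/32\rceil$, so that $2s'+1\le s$ and $4s'\le\binom{p-1}2$. We use $N$ triples $(i,j,h)$ with $2\le i<j\le p$ and $1\le h\le\bar h$, and a weight $w$.
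\begin{itemize}
\item For the first bound, take all pairs $(i,j)$, $\bar h=1$ and $w=s'$. Then $w\ln(N/w)\ge cs\ln(ep^2/s)$.
\item For the second, take $s'$ fixed pairs, $\bar h=4q$ and $w=s'q$. Then $w\ln(N/w)\ge csq$.
\end{itemize}
Let $\Theta$ be as in F5, and put $\epsilon^2=c_2\min\{w\ln(N/w)/n,\bar h^{-2\alpha}\}$ with $c_2$ small. It suffices to show $\cR\ge c\epsilon^2$.

For $\vartheta\in\Theta$ define $D_\vartheta[h]_{ij}=D_\vartheta[-h]_{ji}=\epsilon\vartheta_{ijh}/\sqrt{2wT}$, with all other coefficients zero. Then
\[
T\|D_\vartheta\|_2^2=\epsilon^2,\qquad\|D_\vartheta\|_\infty\le\sqrt{2\bar h}\,\|D_\vartheta\|_2\le\epsilon,\qquad|D_\vartheta|_\beta\le\bar h^\beta\epsilon\le\sqrt{c_2}.
\]
Take $S_1=I$ and $D=\mathrm{diag}(a,0,\ldots,0)+D_\vartheta$. Then $\Delta^2=1+\epsilon^2$ and $T\|D\|_{(\alpha)}^2\le2$. By Lemma \ref{member}, this model belongs to $\mathcal P$.

Let $S_\vartheta=(I+D_\vartheta)^{-1}$ and $\Sigma_\vartheta=R\sS_\vartheta R^\top$. For $\vartheta\ne\vartheta'$, the symbol $S_\vartheta-S_{\vartheta'}=S_\vartheta(D_{\vartheta'}-D_\vartheta)S_{\vartheta'}$ differs from $D_{\vartheta'}-D_\vartheta$ by at most $C\epsilon^2/\sqrt T$ in $\|\cdot\|_2$. Since $\bar h\le T/2$, it follows that $\|\Sigma_\vartheta-\Sigma_{\vartheta'}\|_\F\asymp\epsilon$. Similarly $\|\Sigma_\vartheta-I\|_\F\le C\epsilon$. By F2, the laws of the training sample have pairwise divergences at most $Cn\epsilon^2\le\frac12\ln|\Theta|$.

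Write $\ln(f_2/f_1)=Z+U_\vartheta$, where $Z=\frac T2\ln(1+a)-\frac a2\sum_tX_1(t)^2$ comes from channel 1, and $U_\vartheta$ from the others. Under $f_1$, Stirling's formula shows that the density of $Z$ converges locally uniformly to that of $N(-\frac14,\frac12)$ as $T\to\infty$. So it is bounded below on $[-2,2]$. Further,
\[
\E_1U_\vartheta^2\le C\epsilon^2,\qquad\E_1(U_\vartheta-U_{\vartheta'})^2\ge\tfrac12\|\Sigma_\vartheta^{-1}-\Sigma_{\vartheta'}^{-1}\|_\F^2\ge c\epsilon^2 .
\]
By F1 and the Paley--Zygmund inequality, $|U_\vartheta-U_{\vartheta'}|\ge c\epsilon$ with probability at least $1/324$. The event $|U_\vartheta|>1$ has probability at most $C\epsilon^2$. Lemma \ref{two}(b) therefore gives $\cE_\vartheta(\delta)+\cE_{\vartheta'}(\delta)\ge c\epsilon^2$ for every rule $\delta$. Apply F5 to the estimator that minimizes $\cE_\vartheta(\delta)$ over $\vartheta\in\Theta$.
\end{proof}

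For the boundary term a different argument is needed. The law of the new record changes with $\vartheta$ in both classes, so a single rule might serve several values of $\vartheta$ well. We handle this by counting all but one channel of the new record as training data.

\begin{lemma}\label{lowB}
For every integer $1\le\ell\le T$, we have $\cR\ge cT^{-1}\min\{p\ell/(nT),\ell^{-2\beta}\}$.
\end{lemma}
\begin{proof}
If $p<T$, the right side is at most $c/n$, and Lemma \ref{lowD} applies. Let $p\ge T$ and use Example 1. Put $d=(p-2)\ell$, and draw $\vartheta\sim N(0,\tau^2I_d)$, where
\[
d\tau^2=\epsilon^2:=c_3\min\{p\ell/(nT),\ell^{-2\beta}\}
\]
and $c_3$ is small. Probabilities refer to the joint law of $\vartheta$, the training sample and the new record.

\textit{Step 1: the model lies in $\mathcal P$ with probability at least $0.9$.} Assumption A3 always holds. Put $\vartheta(\omega)=\sum_h\vartheta_he^{-2\pi\ii h\omega}$. For fixed $\omega$, the variable $\|\vartheta(\omega)\|^2$ has mean $\epsilon^2$ and variance at most $2\epsilon^4/(p-2)$. Since $\ell\le p$, Chebyshev's inequality and F3 give $\sup_\omega\|\vartheta(\omega)\|\le C\epsilon$ with probability at least $0.9$. We have $S_1=(I+\Phi)(I+\Phi)^*$, where the only nonzero row of $\Phi$ is the first, equal to $(0,0,\vartheta(\omega)^\top)$. On this event $|\Phi|_\beta\le C\ell^\beta\epsilon\le C\sqrt{c_3}$, and Lemma \ref{member} applies.

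\textit{Step 2: the forecast remains uncertain.} Let $\mathcal F$ be generated by
\begin{itemize}
\item the training sample, and the values $X_1(T+1)$ of the training series;
\item the entire $W$ paths of all $n+1$ series;
\item the values $X_1(1),\ldots,X_1(T)$ of the new series.
\end{itemize}
Given the rest of $\mathcal F$, the training values of $X_2$ have a law free of $\vartheta$. So the likelihood is that of a linear regression with unit noise variance and $N=n(T+1)+T\le3nT$ regressors $w_i\in\mathbb R^d$, each a stack of $\ell$ lags of $W$. The forecast for the new series is $u=\vartheta^\top w$, where $w$ stacks its $W(T),\ldots,W(T+1-\ell)$. Given $\mathcal F$, the variable $u$ is normal. By the Cauchy--Schwarz inequality, its variance satisfies
\[
\sigma^2=w^\top\Big(\tau^{-2}I+\sum_iw_iw_i^\top\Big)^{-1}w\ge\frac{\|w\|^4}{\tau^{-2}\|w\|^2+\sum_i(w^\top w_i)^2}.
\]
Each $w^\top w_i$ is a sum of $d$ uncorrelated products of two independent standard normals, even when the two windows overlap. Hence $\E(w^\top w_i)^2=d$. Put $v=a^2\sum_{t=2}^TX_1(t)^2$ for the new series. Each of the events
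\[
\|w\|^2\ge d/2,\qquad\sum_i(w^\top w_i)^2\le10Nd,\qquad1/2\le v\le2
\]
has probability at least $0.9$. For the last one, note that $\E\{X_1(t)-\xi_1(t)\}^2=\epsilon^2$. Their intersection $\mathcal A$ belongs to $\mathcal F$. Since $N\tau^2\le6c_3$, on $\mathcal A$ we have
\[
\sigma^2\ge\frac{d/2}{\tau^{-2}+20N}\ge c\epsilon^2 .
\]

\textit{Step 3: a good classifier must know the forecast.} Given $(\mathcal F,\vartheta)$, the new label is uniform, and a classifier is a fixed rule applied to the new values $X_2(1),\ldots,X_2(T)$. In this conditional problem class 1 is $N(0,I_T)$, and the log-likelihood ratio is \eqref{ex1}. Its Bayes rule is therefore $\delta^*$, and it depends on $\vartheta$ only through $u$. Let $e_{\mathcal F}(u)$ be the conditional excess risk. Then $\E[\cE(\delta)\mid\vartheta]=\E[e_{\mathcal F}(u)\mid\vartheta]$.

In class 1 of the conditional problem, $Z=\sum_{t<T}\phi_t$ is $N(-v/2,v)$ and is independent of $y=X_2(T)$. Also
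\[
\chi_u(y)-\chi_{u'}(y)=\frac{a(u-u')}{1+a^2}\Big\{y-\frac{a(u+u')}2\Big\}.
\]
Apply Lemma \ref{two}(b), keeping only the event $y\in[1,2]$. On $\mathcal A$,
\[
e_{\mathcal F}(u)+e_{\mathcal F}(u')\ge c_4a^2(u-u')^2\qquad\text{for all }u,u'\in[-1,1].
\]
Thus the set $\{u\in[-1,1]:e_{\mathcal F}(u)<c_4a^2\sigma^2/200\}$ has diameter at most $\sigma/10$. Its conditional probability given $\mathcal F$ is at most $0.04$. Moreover $\PP[|u|>1]\le\epsilon^2\le0.1$.

So, with probability at least $0.7-0.04-0.1-0.1>0.4$, the model lies in $\mathcal P$ and $e_{\mathcal F}(u)\ge c\epsilon^2/T$. Since $e_{\mathcal F}\ge0$, some $\vartheta$ whose model lies in $\mathcal P$ has $\E[\cE(\delta)\mid\vartheta]\ge c\epsilon^2/T$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:} Lemma \ref{upper} gives the upper bound, since $1/T\le\psi/c_*$ when $\delta_1$ is used. For the lower bound, one of the three terms of $\psi=\psi_D+\psi_B$ is at least $\psi/3\ge T^{-\gamma}/3$.

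If it is the first, use Lemma \ref{lowD}. If it is the second, then $q_*=(n/s)^{1/(2\alpha+1)}$ satisfies $q_*^{-2\alpha}\ge T^{-2\alpha}/3$. So $q_*\le3T$, and we use Lemma \ref{lowD} with $q=\lceil q_*/48\rceil$. If it is the third, then $\ell_*=(nT/p)^{1/(2\beta+1)}$ satisfies $\ell_*^{-2\beta}\ge T^{-2\beta}/3$. So $\ell_*\le3T$, and we use Lemma \ref{lowB} with $\ell=\lceil\ell_*/3\rceil$. In each case $\cR\ge c\min(1,\psi)$.\hfill$\square$

\vspace{0.3cm}
\noindent\textbf{Proof of Theorem \ref{period}:} The upper bound is Lemma \ref{upper}, because $1/T\ge T^{-\gamma}$.

A cyclic shift of time multiplies each $z_k$ by a complex number of modulus one. So, for any training sample, a periodogram-based rule is invariant under such shifts. Take Example 1 with $\vartheta=0$, and let $f_2'$ be the density of a class-2 record shifted cyclically by one step. The density $f_1$ is shift invariant. Hence an invariant rule has the same excess risk in the problems $(f_1,f_2)$ and $(f_1,f_2')$.

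Reading times modulo $T$, the two log-likelihood ratios are $Z+U$ and $Z+U'$, where
\[
Z=\sum_{t=2}^{T-1}\phi_t,\qquad U=\phi_1+\chi_0(X_2(T)),\qquad U'=\phi_T+\chi_0(X_2(1)).
\]
Under $f_1$, the variable $Z$ is independent of $(U,U')$. Given $X_1$, it is $N(-v/2,v)$ with $v=a^2\sum_{t=3}^TX_1(t)^2$. So its density is bounded below on $[-2,2]$. Consider the event that $X_1(1),X_1(2),X_2(1),X_2(T)$ lie in $[-3,3]$ and $|X_2(1)X_1(2)-X_2(T)X_1(1)|\ge1$. It has a fixed positive probability, and on it $|U|\le1$ and $|U-U'|\ge a/2$. By Lemma \ref{two}(b), every invariant rule has excess risk at least $c/T$ in this single model.

This settles the lower bound if $1/T$ is the largest of the three terms. Otherwise use $\cR_{\rm per}\ge\cR$ and the first two cases in the proof of Theorem \ref{main}.\hfill$\square$

\vspace{0.3cm}
\noindent\textbf{Proof of Theorem \ref{plain}:} \textit{Upper bound.} Write $\cL_W(\bz)=\frac12\bz^\top A_W\bz+\mathrm{const}$. The matrix $A_W$ is $C_T(D)$ with at most three frequencies deleted. By \eqref{sums} and Lemma \ref{struct},
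\begin{equation}\label{AW}
\|A_W-A\|_\F\le C\Delta/\sqrt T .
\end{equation}
We next show that $\|\sigma_TF-F\|_\infty\le C|F|_\beta/T$ when $\beta>1$. Write $F=\sum_{i\ge0}F_i$, with $\deg F_i<2^i$ and $\|F_i\|_\infty\le C2^{-i\beta}|F|_\beta$. If $2^i\le T$, then $F_i-\sigma_TF_i=(2^i/T)(F_i-\sigma_{2^i}F_i)$. So F3 gives $\|F_i-\sigma_TF_i\|_\infty\le2(2^i/T)\|F_i\|_\infty$ for every $i$, and we sum over $i$.

We have $\E_l[z_kz_k^*]=(\sigma_TS_l)(\omega_k)$. Define
\[
b_l=\sum_{k=1}^{T'}\tr\{D(\omega_k)(\sigma_TS_l-S_l)(\omega_k)\}.
\]
The rank of $D(\omega)$ is at most $\rho$, so its nuclear norm is at most $C\sqrt\rho\,\|D\|_2$. Hence
\begin{equation}\label{leak}
|b_l|\le C\Delta\sqrt{\rho/T},\qquad|b_2-b_1|\le C\Delta\sqrt{\rho/T}\,|S_2-S_1|_\beta .
\end{equation}
Let $\nu$ run over the eigenvalues of all the matrices $D(\omega_k)S_1(\omega_k)$, $1\le k\le T'$. Then
\[
\E_1\cL_W=\ln\frac{\pi_1}{\pi_2}+b_1+\sum_\nu\{\nu-\ln(1+\nu)\},\quad\E_2\cL_W=\ln\frac{\pi_1}{\pi_2}+b_2+\sum_\nu\Big\{\frac\nu{1+\nu}-\ln(1+\nu)\Big\}.
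\]
Here $\sum\nu^2\asymp\|A_W\|_\F^2\asymp\Delta^2$ and $\max|\nu|\le C\Delta/\sqrt T$. Averaging the two identities gives
\begin{equation}\label{muW}
\Big|\mu(\cL_W)-\mu(\cL)-\frac{b_1+b_2}2\Big|=\Big|2\sum_\nu g(\nu)-\kappa\Big|\le C\Delta^3/\sqrt T .
\end{equation}
If $\rho\le T$, the identities also give \eqref{means}. Lemma \ref{risk} then yields $\cE(\delta_W)\le C\rho/T$. If $\rho>T$, the upper bound is trivial.

\textit{Lower bound.} The rule $\delta_W$ is shift invariant, so the proof of Theorem \ref{period} gives the bound $c/T$. We may thus assume that $\rho$ exceeds a large constant. Use Example 2, with $\epsilon$ a small constant. It belongs to $\mathcal P$ by Lemma \ref{member}, and
\begin{equation}\label{b1}
b_1=-\frac{(\rho-1)\tau}T\sum_{k=1}^{T'}\cos^2(2\pi\omega_k)\le-c\epsilon\sqrt{\rho/T}.
\end{equation}
Since $|S_2-S_1|_\beta\le C/\sqrt T$, \eqref{leak} shows that $b_2\le b_1/2$ for $T\ge T_0$. By \eqref{AW} and \eqref{muW}, the variable $\cL_W-\cL$ has, under $f_1$, mean at most $b_1/2+C/\sqrt T$ and standard deviation at most $C/\sqrt T$. As $\rho$ is large, $|\cL_W-\cL|\ge c\sqrt{\rho/T}$ with probability at least $3/4$.

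Let $z_{k,1}$ be the first coordinate of $z_k$, and put $Z=\sum_{k=1}^{T'}\{\ln(1+a)-a|z_{k,1}|^2\}$. Channel 1 is white noise in both classes. So $-\cL=Z+U$ and $-\cL_W=Z+U'$, where $(U,U')$ depends only on the other channels and on the deleted frequencies of channel 1. Under $f_1$, the variable $Z$ is independent of $(U,U')$ and is an affine function of a gamma variable. As in Lemma \ref{lowD}, its density is bounded below on $[-2,2]$. By F2, $\E_1U^2\le C(\epsilon^2+1/T)$, so $|U|\le1$ with probability at least $3/4$. Lemma \ref{two}(a) gives $\cE(\delta_W)\ge c\min(1,\rho/T)$.

\textit{Failure when $\rho/T\to\infty$.} Take $\epsilon=(\rho/T)^{1/4}$ in Example 2. Then $\tau\le1/T$ once $\rho\ge T$, so the model remains in $\mathcal P$. By Lemma \ref{risk} and \eqref{b1},
\[
\E_2\cL_W\le\E_1\cL_W\le C\epsilon^2-c\epsilon^3,
\]
while $\cL_W$ has standard deviation at most $C\epsilon$ in each class. Thus $\delta_W$ chooses class 2 with probability tending to one in both classes, and its error tends to $1/2$. By F2 and Chebyshev's inequality, the Bayes error is at most $C/\epsilon^2$, which tends to zero.\hfill$\square$

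\end{document}
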